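\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mL}{\mathcal L}
\newcommand{\mB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathbf i}
\newcommand{\Ga}{\Gamma_{\rm aff}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}

\title{Inertial ADMM without a surjective coupling block:\\ a sharp threshold for multi-affine constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of the inertial ADMM of Hien and Papadimitriou, for nonconvex problems with a constraint $h(x)+\mB y=0$, assumes that $\mB$ is surjective. The method scales the multiplier by $\tau_1$ before a dual step of relative length $\tau_2$. For multi-affine $h$ with $s\ge3$ blocks, we determine, except in the case of equality, when a factor $\tau_1<1$ can replace surjectivity. The number $s\tau_2(1+\tau_1)/(1-\tau_1)^2$ must lie below an explicit threshold that depends on the proximal weights and the inertia. Below it, and under the usual conditions on the penalty and the weights, subsequential convergence holds for every $\mB$, and bounded sequences converge for semi-algebraic data with locally Lipschitz gradients. Above it, one feasibility problem makes the method cycle for every penalty parameter. For block-convex objectives, weights equal to the block Lipschitz constants and inertia $\alpha$, the threshold is $\sqrt{1-\alpha^2}$, against $1$ for affine $h$. In that setting, parameters with a convergence guarantee raise the effective quadratic penalty by a factor smaller than $1+1/s$.
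\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{x=(x_1,\dots,x_s),\,y}\ \Theta(x,y):=F(x)+\sum_{i=1}^s f_i(x_i)+G(y)
\quad\text{subject to}\quad h(x)+\mB y=0,
\end{equation}
where $\mB$ is an arbitrary linear map, possibly zero. Our standing assumption is the following.

\begin{assumption}\label{A}
(i) The map $h$ is multi-affine, that is, affine in each block when the other blocks are fixed.
(ii) $F$ is continuously differentiable, each $f_i$ is proper and lower semicontinuous, $\nabla G$ is $L_G$-Lipschitz with $L_G>0$, and $\Theta$ is bounded below.
\end{assumption}

We treat two classes at once. \emph{Type $p=1$} consists of all problems satisfying Assumption~\ref{A}. \emph{Type $p=2$} consists of those for which every function $x_i\mapsto F(x)+f_i(x_i)$ is convex. Here are two examples in which $\mB$ is not surjective.
\begin{itemize}
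\item The constraint is $\sum_i\mathcal A_ix_i=b$ and every block carries a nonsmooth term.
\item A factorization $UV-y=0$ has an orthonormal factor, expressed by $U^\top U'=I$ and $U=U'$.
\end{itemize}

Hien and Papadimitriou \cite{HP} introduced iADMMn, an inertial ADMM for \eqref{P} with penalty parameter $\beta$ and multiplier rule
\begin{equation}\label{om}
\omega^{k+1}=\tau_1\omega^k+\tau_2\beta\big(h(x^{k+1})+\mB y^{k+1}\big).
\end{equation}
Their theorems require $\lambda_{\min}(\mB\mB^\top)>0$. This condition, or the inclusion of the range of $h$ in that of $\mB$, also underlies \cite{WYZ,GGC,HPm,EN}. For affine constraints, a factor $\tau_1<1$ is a known way to avoid it \cite{HH,YJ,KM}. The closest result is that of Kong and Monteiro \cite{KM}. They analyze a related multi-block method, without inertia and on compact domains, under a stepsize condition that in our notation reads $T\le1/2$, where
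\[
T:=\frac{s\,\tau_2(1+\tau_1)}{(1-\tau_1)^2}.
\]
Other remedies reverse the sign of the dual step \cite{SS}, smooth the primal iterates \cite{ZL}, or update the multiplier adaptively \cite{MG}. On the negative side, three-block ADMM with $\tau_1=1$ can diverge \cite{CHYY}, and no problem-independent dual stepsize prevents this \cite{XW}. Tight conditions for two-block nonconvex ADMM with a smooth block appear in \cite{TP}. We know of no lower bound for the scaled rule \eqref{om} without a range condition.

In this paper, we find out how far the surjectivity assumption of \cite{HP} can be removed. Let the proximal weights be at least $m\ge1$ times the block Lipschitz constants, and let $\alpha\in[0,p/2)$ bound the inertia; see \eqref{par}. Put $\Ga:=pm-1-2\alpha(m-1)$ and
\begin{equation}\label{Gamma}
\Gamma:=\begin{cases}
\Ga,&\alpha\le\alpha_*:=\dfrac{pm(m-1)}{m^2+(m-1)^2},\\[3mm]
\big(1-\frac1{2m}\big)\big(p+\sqrt{p^2-4\alpha^2}\big)-1,&\alpha>\alpha_*.
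\end{cases}
\end{equation}
For $\tau_1\in(0,1)$ we prove the following.
\begin{itemize}
\item If $T<\Gamma$, the subsequential and global convergence of iADMMn hold for every $\mB$, under the conditions on the penalty, the weights and the data listed in Theorems~\ref{sub} and~\ref{glob}.
\item If $T>\Gamma$ and $s\ge3$, there is a feasible problem on which iADMMn cycles for every $\beta>0$ (Theorem~\ref{cyc}).
\item For affine $h$, constant weights and $s\ge2$, the threshold is $\Ga$ (Theorems~\ref{sub} and~\ref{aff}). Here the counterexample depends on $\beta$.
\end{itemize}
The implementation in \cite[Section~4]{HP} corresponds to $p=2$ and $m=1$. In that case
\[
\Gamma=\sqrt{1-\alpha^2},\qquad \Ga=1 .
\]
So inertia does not restrict the dual step under affine coupling, whereas under nonlinear coupling the admissible step tends to zero as $\alpha\to1$. The factors $1/s$ and $(1-\tau_1)^2$, familiar from \cite{KM}, are both necessary for iADMMn. As a consequence, whenever it has a guarantee without a range condition, the method is close to a quadratic penalty method (Corollary~\ref{cor}).

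Section~2 collects preliminaries. Section~3 states the algorithm and proves convergence, Section~4 contains the counterexamples, and Section~5 lists what is left open.

\paragraph{Notations.} We write $\Delta y^k=y^k-y^{k-1}$ for any sequence, $z^k=(x^k,y^k,\omega^k)$, $r^k=h(x^k)+\mB y^k$ and $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_s^k)$. Further, $\|d\|_P^2=\langle Pd,d\rangle$ and $\partial$ is the limiting subdifferential. We identify $\C$ with $\R^2$ and denote the imaginary unit by $\ii$. Throughout, $\tau_1\in(0,1)$, $\tau_2>0$, and
\[
\mu:=\frac{\tau_2}{1-\tau_1},\qquad \rho:=(1+\mu)\beta .
\]

\section{Preliminaries}

\subsection{Augmented Lagrangian and penalty function}

With $r=h(x)+\mB y$, define
\[
\mL_\beta=\Theta+\langle\omega,r\rangle+\frac\beta2\|r\|^2,\qquad
\hat\mL=\mL_\beta-\frac{\|\omega\|^2}{2\mu\beta},\qquad
\Psi_\rho=\Theta+\frac\rho2\|r\|^2 .
\]
A point $(x,y,\omega)$ is critical for $\hat\mL$ if and only if
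\begin{equation}\label{crit}
\omega=\mu\beta r\quad\text{and}\quad 0\in\partial\Psi_\rho(x,y).
\end{equation}
In that case $(x,y)$ satisfies the stationarity conditions of \eqref{P} with multiplier $\rho r$, apart from a constraint violation of $\frac{1-\tau_1}{\tau_2\beta}\|\omega\|$. This is the approximate stationarity obtained in \cite[Theorem~1]{HP}.

\subsection{Two descriptions of the threshold}

Part (a) of the next lemma serves the convergence proof, and part (b) the counterexample.

\begin{lemma}\label{lem}
Let $\theta(\lambda)=p-\lambda-\alpha^2/\lambda$ and $W(u)=\sqrt{m^2-(2m-1)u}$.
\begin{itemize}
\item[(a)] $\Gamma=\sup\{m\theta(\lambda)+(2-\frac1m)\lambda-1:\ \lambda>0,\ \theta(\lambda)>0\}$. If $\alpha>\alpha_*$, then $\Gamma<\Ga$.
\item[(b)] If $T>\Gamma$, there is $u\in(0,1)$ with $pm-u-2\alpha W(u)<Tu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\theta>0$ exactly on $(\lambda_-,\lambda_+)$, where $\lambda_\pm=\frac12(p\pm\sqrt{p^2-4\alpha^2})$ and $\lambda_-\le\alpha<\lambda_+$. The function to be maximized equals
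\[
pm-1-\frac{(m-1)^2}{m}\lambda-\frac{m\alpha^2}{\lambda}.
\]
For $\alpha=0$ its supremum is $pm-1$. For $\alpha>0$ it increases strictly up to $\lambda_0=m\alpha/(m-1)\in(\alpha,\infty]$ and decreases afterwards. Its value at $\lambda_0$ (its limit, if $m=1$) is $\Ga$. Now $\lambda_0\le\lambda_+$ means $\theta(\lambda_0)\ge0$, that is, $\alpha\le\alpha_*$. Otherwise the supremum is the value $(2-\frac1m)\lambda_+-1$ at $\lambda_+$.

(b) If $\alpha\le\alpha_*$, the quotient $(pm-u-2\alpha W(u))/u$ tends to $\Gamma$ as $u\uparrow1$. If $\alpha>\alpha_*$, then $w=\alpha/\lambda_+$ lies in $(\frac{m-1}m,1)$, so $u=m^2(1-w^2)/(2m-1)$ lies in $(0,1)$. For this $u$ we have $W(u)=mw$ and $p-2\alpha w=\lambda_+(1-w^2)$. The quotient is then $(2-\frac1m)\lambda_+-1=\Gamma$.
\end{proof}

\section{Algorithm description and convergence analysis}

\subsection{The algorithm and a sharp block inequality}

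Let $J_i^k$ be the Jacobian of $h$ in $x_i$ at $x^{k,i-1}$, and let $l_i^k=\|J_i^k\|^2$ be the block Lipschitz constant. Given a weight $\kappa_i^k\ge l_i^k$, put $P_i^k=\kappa_i^kI-(J_i^k)^\top J_i^k$. We start from $z^0$ with $\Theta(x^0,y^0)<\infty$ and $x^{-1}=x^0$. Iteration $k$ of iADMMn computes, for $i=1,\dots,s$,
\begin{equation}\label{x}
x_i^{k+1}\in\argmin_{x_i}\ \mL_\beta(x_i,x^{k,i-1}_{\ne i},y^k,\omega^k)+\frac\beta2\big\|x_i-x_i^k-\alpha_i^k\Delta x_i^k\big\|^2_{P_i^k},
\end{equation}
then
\begin{equation}\label{y}
y^{k+1}=\argmin_y\ \langle\mB^\top\omega^k+\nabla G(y^k),y\rangle+\frac\beta2\|h(x^{k+1})+\mB y\|^2+\frac{L_G}2\|y-y^k\|^2,
\end{equation}
and finally \eqref{om}. Since $h$ is affine in $x_i$, \eqref{x} is the main update of \cite{HP} with $F$ used as its own surrogate. We require
\begin{equation}\label{par}
\kappa_i^k\ge m\,l_i^k,\qquad \inf_{i,k}\kappa_i^k>0,\qquad \kappa_i^k(\alpha_i^k)^2\le\alpha^2\kappa_i^{k-1}\quad(k\ge1).
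\end{equation}
The inertia condition of \cite{HP}, with its constant $B_1<1$, implies the last inequality with $\alpha=\frac p2\sqrt{B_1}$.

Let $\delta=L_G+\beta\lambda_{\min}(\mB^\top\mB)$. If $\mB\neq0$, let $\sigma$ be the smallest \emph{positive} eigenvalue of $\mB\mB^\top$, and require also
\begin{equation}\label{pen}
|\tau_1-\tau_2|<1,\qquad 9(1+\tau_1)\tau_2L_G^2<\beta\sigma\delta\,(1-|\tau_1-\tau_2|)^2 .
\end{equation}
This follows from the parameter conditions of \cite{HP} with $\sigma$ in place of $\lambda_{\min}(\mB\mB^\top)$. For $\mB=0$, condition \eqref{pen} is void.

We call a run \emph{subcritical} if \eqref{par} and \eqref{pen} hold and either
\begin{itemize}
\item[(S1)] $T<\Gamma$, or
\item[(S2)] $h$ is affine, the weights do not depend on $k$, and $T<\Ga$.
\end{itemize}

The next proposition measures the decrease of $\mL_\beta$ against the change of $h$. For $p=2$ and $m=1$, the nearly sufficient decrease property \cite[Proposition~3]{HP} would give it with $1-\alpha^2$ in place of $\sqrt{1-\alpha^2}$. Write
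\[
K_i^k=\kappa_i^{k-1}\|\Delta x_i^k\|^2,\qquad H_i^k=\|h(x^{k,i})-h(x^{k,i-1})\|^2 .
\]

\begin{proposition}\label{block}
Assume \eqref{par} and let $T'<\Gamma$. There are constants $\eta,C>0$ and numbers $0\le S_i^k\le CK_i^k$ such that, for $k\ge1$,
\begin{equation}\label{nsdp}
\frac2\beta\Big(\mL_\beta(x^{k,i-1},y^k,\omega^k)-\mL_\beta(x^{k,i},y^k,\omega^k)\Big)\ge S_i^{k+1}-S_i^k+\eta K_i^{k+1}+T'H_i^k .
\end{equation}
For affine $h$ and constant weights, the same holds for all $T'<\Ga$.
\end{proposition}

\begin{proof}
Drop the indices of $J,P,\kappa$, and put $d=\Delta x_i^{k+1}$ and $d'=\alpha_i^k\Delta x_i^k$. Then $H_i^k=\|Jd\|^2\le K_i^{k+1}/m$. Let $D$ be the left side of \eqref{nsdp}. Compare $x_i^{k+1}$ with $x_i^k$ in \eqref{x}, whose objective is $\beta\kappa$-strongly convex when $p=2$. This gives
\begin{equation}\label{D}
D\ge\|d-d'\|_P^2-\|d'\|_P^2+(p-1)\kappa\|d\|^2=pK_i^{k+1}-H_i^k-2\langle Pd,d'\rangle .
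\end{equation}
Since $\|J^\top Jd\|^2\le\kappa H_i^k/m$, we have $\|Pd\|^2/\kappa\le K_i^{k+1}-(2-\frac1m)H_i^k$. Also $\kappa\|d'\|^2\le\alpha^2K_i^k$. For $\lambda>0$, the inequality $2\langle Pd,d'\rangle\le\lambda\|Pd\|^2/\kappa+\kappa\|d'\|^2/\lambda$ now yields
\[
D\ge\frac{\alpha^2}\lambda(K_i^{k+1}-K_i^k)+\theta(\lambda)K_i^{k+1}+\big((2-\tfrac1m)\lambda-1\big)H_i^k .
\]
By Lemma~\ref{lem}(a), there are $\lambda$ and $0<\eta<\theta(\lambda)$ with $m(\theta(\lambda)-\eta)+(2-\frac1m)\lambda-1\ge T'$. Using $K_i^{k+1}\ge mH_i^k$, we obtain \eqref{nsdp} with $S_i^k=\alpha^2K_i^k/\lambda$.

In the affine case, $P$ does not depend on $k$ and $|\alpha_i^k|\le\alpha$. Put $S_i^k=\alpha\|\Delta x_i^k\|_P^2$. Then $2\langle Pd,d'\rangle\le S_i^{k+1}+S_i^k$ and $S_i^{k+1}=\alpha(K_i^{k+1}-H_i^k)$, so \eqref{D} gives
\[
D\ge S_i^{k+1}-S_i^k+(p-2\alpha)K_i^{k+1}-(1-2\alpha)H_i^k .
\]
We conclude as before, because $m(p-2\alpha)-(1-2\alpha)=\Ga$.
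\end{proof}

\subsection{Convergence analysis}

We split the multiplier in two. Its component in the range of $\mB$ is controlled through $y$, as in \cite{HP}. Its component in $\ker\mB^\top$ is controlled by the contraction $\tau_1<1$, as in \cite{HH,YJ,KM}.

\begin{proposition}\label{lyap}
For a subcritical run there are $c,C>0$ and numbers $0\le\xi_k\le C\|\Delta z^k\|$ such that $E_k=\hat\mL(z^k)+\xi_k^2$ satisfies
\[
E_{k+1}+c\|\Delta z^{k+1}\|^2\le E_k\qquad(k\ge1).
\]
Moreover, $\{\omega^k\}$ is bounded and $\{E_k\}$ is bounded below.
\end{proposition}

\begin{proof}
Up to a constant, \eqref{y} minimizes a $\delta$-strongly convex majorant of $\mL_\beta$ that is tight at $y^k$. It therefore lowers $\hat\mL$ by at least $\frac\delta2\|\Delta y^{k+1}\|^2$. Substituting $r^{k+1}=(\omega^{k+1}-\tau_1\omega^k)/(\tau_2\beta)$ shows that \eqref{om} raises $\hat\mL$ by exactly $c_0\|\Delta\omega^{k+1}\|^2$, where $c_0=\frac{1+\tau_1}{2\tau_2\beta}$.

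Let $\Pi$ be the orthogonal projector onto $\ker\mB^\top$, and put $t^{k+1}=\nabla G(y^k)+L_G\Delta y^{k+1}$. Optimality in \eqref{y} reads $\mB^\top(\omega^k+\beta r^{k+1})=-t^{k+1}$. Hence, for $k\ge1$,
\begin{align*}
\Pi\Delta\omega^{k+1}&=\tau_1\Pi\Delta\omega^k+\tau_2\beta\,\Pi\big(h(x^{k+1})-h(x^k)\big),\\
\mB^\top\Delta\omega^{k+1}&=(\tau_1-\tau_2)\mB^\top\Delta\omega^k-\tau_2\Delta t^{k+1}.
\end{align*}
The forcing terms satisfy
\[
\|h(x^{k+1})-h(x^k)\|^2\le s\sum_iH_i^k,\qquad \|\Delta t^{k+1}\|^2\le3L_G^2\|\Delta y^{k+1}\|^2+6L_G^2\|\Delta y^k\|^2 .
\]
If $v^+=av+e$ with $|a|<1$, convexity of the squared norm gives
\[
\|v^+\|^2\le\frac{|a|}{1-|a|}\big(\|v\|^2-\|v^+\|^2\big)+\frac{\|e\|^2}{(1-|a|)^2}.
\]
Apply this to both recursions, and use $\|v\|^2\le\|\Pi v\|^2+\|\mB^\top v\|^2/\sigma$. We obtain
\begin{equation}\label{dual}
c_0\|\Delta\omega^{k+1}\|^2\le R_k-R_{k+1}+\frac{\beta T}2\sum_iH_i^k+\frac{9(1+\tau_1)\tau_2L_G^2}{2\beta\sigma(1-|\tau_1-\tau_2|)^2}\|\Delta y^{k+1}\|^2,
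\end{equation}
where $R_k$ is a fixed nonnegative combination of $\|\Pi\Delta\omega^k\|^2$, $\|\mB^\top\Delta\omega^k\|^2$ and $\|\Delta y^k\|^2$. If $\mB=0$, only the first recursion is needed and the last term is absent.

Choose $\epsilon>0$ so small that Proposition~\ref{block} applies with $T'=(1+\epsilon)T$, and that $1+\epsilon$ times the last coefficient in \eqref{dual} is below $\delta/2$. Add the changes of $\hat\mL$ over one iteration, and use \eqref{dual} multiplied by $1+\epsilon$. Since $\inf\kappa_i^k>0$, the claimed decrease follows with $\xi_k^2=\frac\beta2\sum_iS_i^k+(1+\epsilon)R_k$.

The bound $\xi_k\le C\|\Delta z^k\|$ requires the weights to be bounded above. It is asserted only in that case, and only Theorem~\ref{glob} uses it.

Finally, \eqref{om} and $2\langle\omega^k,\omega^{k-1}\rangle\le\|\omega^k\|^2+\|\omega^{k-1}\|^2$ give
\[
E_1\ge E_k\ge\hat\mL(z^k)\ge\inf\Theta+\frac{\|\omega^k\|^2-\tau_1\|\omega^{k-1}\|^2}{2\tau_2\beta}.
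\]
As $\tau_1<1$, the multipliers are bounded. The same inequality then bounds $E_k$ below.
\end{proof}

\begin{theorem}[Subsequential convergence]\label{sub}
Let Assumption~\ref{A} hold, with $\mB$ arbitrary. Every subcritical run satisfies $\sum_k\|\Delta z^k\|^2<\infty$. If the weights are bounded above, every limit point satisfies \eqref{crit}.
\end{theorem}

\begin{proof}
Summability follows from Proposition~\ref{lyap}. Let the weights be bounded, so that $P_i^k$ and $\alpha_i^k$ are bounded too. Put $\varphi=\mL_\beta-\sum_if_i$. By optimality in \eqref{x} and \eqref{y}, the set $\partial\hat\mL(z^{k+1})$ contains the vector with components
\begin{equation}\label{subg}
\begin{aligned}
x_i:&\quad\nabla_i\varphi(z^{k+1})-\nabla_i\varphi(x^{k,i},y^k,\omega^k)-\beta P_i^k(\Delta x_i^{k+1}-\alpha_i^k\Delta x_i^k),\\
y:&\quad\nabla G(y^{k+1})-t^{k+1}+\mB^\top\Delta\omega^{k+1},\\
\omega:&\quad\tau_1\Delta\omega^{k+1}/(\tau_2\beta).
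\end{aligned}
\end{equation}
Suppose $z^{k_n+1}\to z^*$. Since $\Delta z^k\to0$, these vectors tend to zero along the subsequence. Comparing $x_i^{k_n+1}$ with $x_i^*$ in \eqref{x} gives $\limsup_nf_i(x_i^{k_n+1})\le f_i(x_i^*)$. With lower semicontinuity, we get $\hat\mL(z^{k_n+1})\to\hat\mL(z^*)$. Therefore $0\in\partial\hat\mL(z^*)$.
\end{proof}

\begin{theorem}[Global convergence]\label{glob}
In addition to Assumption~\ref{A}, let $F$, $G$ and the $f_i$ be semi-algebraic, and let $\nabla F$ be locally Lipschitz. Every bounded subcritical run with bounded weights converges to a point satisfying \eqref{crit}.
\end{theorem}

\begin{proof}
We follow \cite{BST}. The function $E(z,\xi)=\hat\mL(z)+\xi^2$ is semi-algebraic. By the previous proof, it equals $E_*=\lim E_k$ on the compact set of limit points of $(z^k,\xi_k)$. By \eqref{subg},
\[
\operatorname{dist}\big(0,\partial E(z^k,\xi_k)\big)\le C\big(\|\Delta z^k\|+\|\Delta z^{k-1}\|\big).
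\]
If $E_k=E_*$ for some $k$, the sequence is eventually constant. Otherwise, the uniform K\L{} inequality \cite[Lemma~6]{BST} provides a concave increasing $\phi\ge0$ such that $\phi'(E_k-E_*)$ times this distance is at least $1$ for large $k$. With $\phi_k=\phi(E_k-E_*)$, concavity and Proposition~\ref{lyap} give
\[
\|\Delta z^{k+1}\|^2\le C'(\phi_k-\phi_{k+1})\big(\|\Delta z^k\|+\|\Delta z^{k-1}\|\big).
\]
Thus $\|\Delta z^{k+1}\|\le\frac14(\|\Delta z^k\|+\|\Delta z^{k-1}\|)+C'(\phi_k-\phi_{k+1})$, and summation gives $\sum_k\|\Delta z^k\|<\infty$.
\end{proof}

\section{Counterexamples}

In this section $\mB=0$, $G(y)=y^2/2$ and $y^0=0$, so $y$ stays at zero and is omitted. Fix any nonnegative sequence with $\liminf_ka_k\ge\alpha$. We run iADMMn with
\begin{equation}\label{rule}
\kappa_i^k=m\,l_i^k,\qquad \alpha_i^k=\min\Big\{a_k,\ \alpha\sqrt{\kappa_i^{k-1}/\kappa_i^k}\Big\}\quad(k\ge1).
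\end{equation}
This is the form of the capped Nesterov rule used in \cite{HP}.

\subsection{Multi-affine constraints}

\begin{theorem}\label{cyc}
Let $s\ge3$, $p\in\{1,2\}$ and $T>\Gamma$. There is a feasible problem of type $p$ with three multi-affine equations, $F=0$, and each $f_i$ the indicator of a simplex $(p=2)$ or of a finite set $(p=1)$, and there is a point $x^0$, with the following property. For every $\beta>0$, the run \eqref{rule} started at $x^0$ with $\omega^0=0$ is uniquely determined, $\{x^k\}$ is periodic, and $\|\Delta x_i^k\|=1$ for all $i$ and $k\ge1$. The weights are bounded above and away from zero, and no limit point satisfies \eqref{crit}. Small changes of $(x^0,\omega^0/\beta)$ leave $x^k$, $k\ge1$, unchanged.
\end{theorem}

We prescribe a cycle first and then fit a problem to it, a strategy used for first-order methods in \cite{GDT}. The cycle makes the inequalities of Section~3 nearly tight. The value of $h$ moves slowly around a circle, with all blocks pushing it in almost the same direction. Meanwhile $P_i^k$ turns so that $P_i^k\Delta x_i^{k+1}$ stays aligned with the momentum.

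\begin{proof}
Take $u$ from Lemma~\ref{lem}(b), and put $W=W(u)$. Since $W^2-(m-u)^2=u-u^2>0$, the number $(m-u)/W$ lies in $(0,1)$. We choose three large numbers, in this order: an integer $N\ge6$, then $M$, then $H$. Let
\[
\vartheta=\frac{2\pi}{sN},\qquad\zeta=e^{\ii\vartheta},\qquad\chi=\zeta^s .
\]

\emph{Step 1: the simplex.} Let $\sigma_k\in\R^{N-1}$, $k\in\mathbb Z_N$, be the unit vertices of a regular simplex centered at the origin. Define unit vectors
\begin{equation}\label{dk}
d_k=\big(\sqrt{1-t}\,\chi^k,\ \sqrt t\,\sigma_k\big)\in\C\times\R^{N-1}.
\end{equation}
Then $\langle d_k,d_{k+1}\rangle=(1-t)\cos\frac{2\pi}N-\frac t{N-1}$. For large $N$ we can pick $t\in(0,1)$ so that this equals $(m-u)/W$. The $d_k$ sum to zero, and any $N-1$ of them are linearly independent. So the points $v_k=d_1+\dots+d_k$, $k\in\mathbb Z_N$, form an affinely independent set $V$. Let each $f_i$ be the indicator of $V$ if $p=1$, and of its convex hull if $p=2$.

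Put $e_k=(md_{k+1}-Wd_k)/\sqrt u$ and $P_k=mI-e_ke_k^\top$. Direct computation gives $\|e_k\|=1$ and $\langle e_k,d_{k+1}\rangle=\sqrt u$. Hence $P_kd_{k+1}=Wd_k$, and
\begin{equation}\label{geo}
\langle P_kd_{k+1},d_{k+1}\rangle=m-u,\qquad\langle P_kd_{k+1},d_k\rangle=W .
\end{equation}

\emph{Step 2: the constraint.} Arbitrary values on the grid $V^s$ extend to a multi-affine map, by using products of barycentric coordinates. We compose these coordinates with the orthogonal projection onto the affine hull of $V$, so that the map is defined everywhere.

Let $X^{k,i}\in V^s$ have its first $i$ blocks equal to $v_{k+1}$ and the others equal to $v_k$. Since $X^{k,s}=X^{k+1,0}$, these points form a closed \emph{path} of length $sN$. For $1\le i\le s$, the \emph{line} $(k,i)$ consists of the grid points that agree with $X^{k,i}$ outside block $i$. We call $X^{k,i-1}$ and $X^{k,i}$ its ends.

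Two distinct lines can meet only at a common end. Indeed, distinct lines with the same $i$ are disjoint. Suppose that $(k,i)$ meets $(k',i')$ with $i<i'$. A block outside $[i,i']$ forces $k=k'$ in $\mathbb Z_N$, and a block strictly between $i$ and $i'$ forces $k=k'+1$. As $s\ge3$, exactly one of these cases occurs. In the first, $i'=i+1$ and the common point is $X^{k,i}$. In the second, $(i,i')=(1,s)$ and the common point is $X^{k,0}$.

We may therefore prescribe values on each line separately, provided they agree at the ends. On the path, set
\[
g(X^{k,i})=R\,\zeta^{sk+i},\qquad R=\frac{\sqrt u}{|\zeta-1|},\qquad g_{k,i}:=g(X^{k,i})-g(X^{k,i-1}),
\]
so that $|g_{k,i}|=\sqrt u$. On the line $(k,i)$, set
\[
g=g(X^{k,i-1})+\frac{g_{k,i}}{\sqrt u}\langle e_k,x_i-v_k\rangle .
\]
Let $\Phi$ be a real function on the lines that equals $M$ off the path. Its values on the path are chosen in Step~4. Define
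\[
h=\big(g,\ H+\Phi/H\big)\in\C\times\R\ \text{ on the lines},\qquad h=0\ \text{ at all other grid points}.
\]
A grid point beginning with $(v_0,v_2,v_4)$ lies on no line, so the problem is feasible.

\emph{Step 3: the subproblems.} Start at $x^0=X^{0,0}$, and suppose that the iterates have followed the path up to $X^{k,i-1}$. Solving \eqref{om} gives
\[
\frac{\omega^k}\beta=\Big(w_k,\ \mu H(1-\tau_1^k)+O(H^{-1})\Big),\qquad w_k=\frac{\tau_2R\,(\chi^k-\tau_1^k)}{1-\tau_1\bar\chi}.
\]
The subproblem for block $i$ involves only the values of $h$ on the line $(k,i)$. Thus $(J_i^k)^\top J_i^k=e_ke_k^\top+O(H^{-2})$ and $\kappa_i^k=m+O(H^{-2})$. The extrapolated point is $v_k+\alpha_kd_k+O(H^{-2})$, where $\alpha_0=0$ and $\alpha_k=\min\{a_k,\alpha\}\to\alpha$. Put $c_k=1+\mu(1-\tau_1^k)\ge1$. After division by $\beta$ and removal of a constant, the objective of \eqref{x} on the domain of $f_i$ is
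\[
\psi(x_i)=c_k\Phi+\langle w_k,g\rangle+\tfrac12|g|^2+\tfrac12\|x_i-v_k-\alpha_kd_k\|^2_{P_k},
\]
plus a quadratic polynomial with coefficients $O(H^{-2})$. Here $\Phi$ and $g$ are extended affinely from the line. All error terms are uniform in $k$ and independent of $\beta$. The Hessian of $\psi$ is $mI$.

It suffices to find $\eta>0$, independent of $k$ and $H$, such that
\begin{equation}\label{margin}
\psi(v)-\psi(v_{k+1})\ge(p-1)\frac m2\|v-v_{k+1}\|^2+\eta\qquad\text{for all }v\in V\setminus\{v_{k+1}\}.
\end{equation}
For $p=1$, this makes $v_{k+1}$ the minimizer over $V$ with a margin. For $p=2$, it says that $\langle\nabla\psi(v_{k+1}),v-v_{k+1}\rangle\ge\eta$ for all other vertices. In both cases $v_{k+1}$ is the unique solution of \eqref{x} once $H$ is large, and the induction continues.

\emph{Step 4: the choice of $\Phi$.} Since $|g|=R$ on the path, \eqref{geo} turns \eqref{margin} for $v=v_k$ into
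\begin{equation}\label{drop}
c_k\big(\Phi(X^{k,i-1})-\Phi(X^{k,i})\big)\ge b_{k,i}+\eta,\qquad b_{k,i}:=\langle w_k,g_{k,i}\rangle+\tfrac12(pm-u-2\alpha_kW).
\end{equation}
We have $\langle w_k,g_{k,i}\rangle=\re[q_i(1-\tau_1^k\chi^k)]$, where
\[
q_i=\frac{\tau_2u\,\zeta^{i-1}}{(1-\tau_1\chi)(\bar\zeta-1)}
=\mu u\Big(\frac{\ii}\vartheta-\Big(i-\frac12+\frac{s\tau_1}{1-\tau_1}\Big)\Big)+O(\vartheta).
\]
In particular, $|\re(q_i\chi^k)|\le|\re q_i|+|q_i|\,sk\vartheta\le C(1+k)$, with $C$ independent of $N$. Define
\[
b_i=-\mu u\Big(i-\frac12+\frac{s\tau_1}{1-\tau_1}\Big)+\frac12(pm-u-2\alpha W).
\]
By the choice of $u$,
\begin{equation}\label{neg}
\sum_{i=1}^sb_i=\frac s2\,(pm-u-2\alpha W-Tu)<0 .
\end{equation}
Since $(1+k)\tau_1^k\to0$, $\alpha_k\to\alpha$ and $c_k\to c_\infty=1+\mu$, there are a constant $C$ and a nonincreasing sequence $\epsilon_k\to0$, both independent of $N$, with
\[
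\frac{b_{k,i}}{c_k}\le B_{k,i}:=\frac{b_i}{c_\infty}+\frac CN+\epsilon_k .
\]
By \eqref{neg}, we can fix $N$ so large that $\sum_{k=0}^{N-1}\sum_iB_{k,i}=-sN\eta$ for some $\eta>0$. For $0\le k<N$, prescribe
\[
\Phi(X^{k,i-1})-\Phi(X^{k,i})=B_{k,i}+\eta .
\]
These differences sum to zero, so they define $\Phi$ on the closed path. Because $c_k\ge1$ and $\epsilon_k$ is nonincreasing, \eqref{drop} holds for every $k\ge0$.

For $v\notin\{v_k,v_{k+1}\}$ we have $\Phi=M$, and all other terms in \eqref{margin} are bounded uniformly in $k$ and $M$. So \eqref{margin} holds for large $M$. We now fix $H$ large, and the iterates follow the path forever.

At a limit point, the first component of $\omega^*$ is $\beta\tau_2g(x^*)/(1-\tau_1\bar\chi)\ne\mu\beta g(x^*)$, so \eqref{crit} fails. Finally, consider a small change of $(x^0,\omega^0/\beta)$. The change of $x^0$ affects only the first two sweeps, and it does so continuously. The change of $\omega^0$ is damped by $\tau_1^k$. The margin $\eta$ absorbs both.
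\end{proof}

For example, let $p=2$, $m=1$ and $\tau_1=\tau_2=0.1$, so that $T\approx0.136\,s$. Without inertia, convergence is guaranteed for up to seven blocks. With the cap $\alpha=0.9999$ used in \cite{HP}, we get $\Gamma\approx0.014$, and three blocks can already cycle. The experiments of \cite{HP} have $\mB=-I$ and are not affected.

\begin{remark}
The setting of \cite{HP} asks only that $\|h\|^2$ be smooth in each block. In that generality no choice of $(\tau_1,\tau_2)$ can replace surjectivity. Take $s=1$, $F=0$, $f_1$ the indicator of $[-1,1]$ and $h(x)=M(\cos x,\sin x)$. Then $\|h\|$ is constant, and the update of \cite{HP} minimizes $\langle\omega^k,h(x)\rangle$ plus a proximal term. The sequences
\[
x^k=(-1)^k,\qquad\omega^k=\beta M\Big(\mu\cos1,\ (-1)^k\frac{\tau_2\sin1}{1+\tau_1}\Big)
\]
satisfy \eqref{om}. The polar angle of $\omega^k$ lies strictly between $0$ and $x^k$. Hence $\langle\omega^k,h(\cdot)\rangle$ has its unique minimum over $[-1,1]$ at $-x^k$, with nonzero slope. This term scales like $M^2$. For any given bounded weights and extrapolation parameters, the two-cycle is therefore a run once $M$ is large.
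\end{remark}

\subsection{Affine constraints}

\begin{theorem}\label{aff}
Let $s\ge2$, $p\in\{1,2\}$, $T>\Ga$ and $\beta>0$. There is a problem of type $p$ with two affine equations, multi-affine $F$ and $f_i$ as in Theorem~\ref{cyc}, on which a run \eqref{rule} with $\omega^0=0$ has periodic $\{x^k\}$ and $\|\Delta x_i^k\|=1$ for all $i$ and $k\ge1$.
\end{theorem}

\begin{proof}
Choose $u<1$ so close to $1$ that $pm-u-2\alpha W<Tu$, now with $W=(m-1)u$. Use \eqref{dk} with $t=1-u$, and let $A$ be the coordinate projection onto $\C$. Set
\[
h(x)=g(x)=R+\sum_{i=1}^s\frac{g_{0,i}}{\sqrt u\,\chi}\,Ax_i .
\]
This map takes the same values on the path as before. The coefficients have modulus one, so $l_i^k=1$ and $P_i^k=mI-A^\top A$. The first identity in \eqref{geo} holds exactly, and the second holds up to $O(1/N)$.

Each line still contains exactly two path points, also when $s=2$. Let $\Phi=M$ at every grid point off the path, and take $F=\beta\Phi$. Steps~3 and~4 then apply with $c_k=c_\infty=1$ and without the errors in $H$. The $O(1/N)$ term is absorbed in $B_{k,i}$.
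\end{proof}

\subsection{How much the multiplier can contribute}

\begin{corollary}\label{cor}
Let $s\ge2$. Suppose the parameters are such that every run \eqref{rule} with bounded iterates, and with weights bounded above and away from zero, satisfies $\Delta x^k\to0$ on all problems of type $p$ with $s$ blocks. Then
\[
\rho<\Big(1+\frac{\Ga}s\Big)\beta\le\Big(1+\frac1s\Big)m\beta .
\]
For $s\ge3$, the first inequality holds with $\Gamma$ in place of $\Ga$.
\end{corollary}

\begin{proof}
Theorem~\ref{aff} gives $T\le\Ga$, and Theorem~\ref{cyc} gives $T\le\Gamma$ if $s\ge3$. Now use $s\mu<T$ and $\Ga\le2m-1$.
\end{proof}

By \eqref{crit}, the limits of iADMMn are critical points of $\Psi_\rho$. A block proximal gradient method applied directly to $\Psi_{m\beta}$ uses the same proximal coefficients $m\beta l_i^k$ and no multiplier. At equal primal stepsizes, the multiplier thus increases the effective penalty by a factor below $1+1/s$.

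The order $1/s$ does not depend on nonconvexity. As in \cite{CHYY}, it shows up already for a homogeneous linear system. The projections used below are familiar from the study of Bargmann invariants; see \cite{FW}.

\begin{proposition}
Let $s\ge16$, $m=1$ and $\mu\ge48/s$. There are matrices $A_j\in\R^{4\times2}$ with orthonormal columns such that, for $F=f_j=0$ and $h(x)=\sum_jA_jx_j$, the run \eqref{rule} is unbounded for every $\beta>0$ and almost every $(x^0,\omega^0)$.
\end{proposition}

\begin{proof}
For $t\in(0,\frac12]$, let $n_j=(\sqrt{1-t},\sqrt t\,e^{-2\pi\ii j/s})\in\C^2$. Let $A_j$ map $\C$ isometrically onto the complex orthogonal complement of $n_j$. Then $h$ is onto and $P_j^k=0$. Step $j$ projects $h+\omega^k/\beta$ onto $\C n_j$. The product of these projections has the eigenvector $n_s$, with eigenvalue $\lambda=w^s$, where $w=1-t+te^{2\pi\ii/s}$. On $(\C n_s)^2$, the pair $(h,\omega/\beta)$ evolves by the matrix
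\[
\begin{pmatrix}\lambda&\lambda-1\\ \tau_2\lambda&\tau_1+\tau_2(\lambda-1)\end{pmatrix},
\]
with trace $a=(1+\tau_2)\lambda+\tau_1-\tau_2$ and determinant $b=\tau_1\lambda$. It suffices to show that this matrix has an eigenvalue outside the closed unit disc. Bounded runs then start in a proper subspace.

Put $\nu=1-\tau_1$. We have $\lambda=1$ at $t=0$ and $\lambda<0$ at $t=\frac12$, so we can choose $t$ with $|1-\lambda|=\nu$. The angle $\varsigma=s\arg w\in[0,\pi]$ is then below $\pi/2$, and $\varsigma\ge st\sin(2\pi/s)\ge4t$. Hence $\nu\ge\sin\varsigma\ge8t/\pi$. Also $1-|\lambda|^2\le s(1-|w|^2)\le4\pi^2t/s$. Writing $1-|\lambda|^2=\gamma\nu$, we get $\gamma\le\pi^3/(2s)<16/s\le1$.

If both eigenvalues $z_1,z_2$ were in the closed unit disc, then
\[
|a-\bar ab|=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|\le1-|b|^2 .
\]
Here $a-\bar ab=1-\tau_1^2+\tau_1(1+\tau_2)\gamma\nu-(1+\tau_1)(\nu+\tau_2)(1-\lambda)$ and $2\re(1-\lambda)=\nu^2+\gamma\nu$. Expanding, with $\tau_2=\mu\nu$, gives
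\[
\frac{|a-\bar ab|^2-(1-|b|^2)^2}{(1+\tau_1)^2(1+\mu)\nu^4}
=\mu\Big(1-\frac{\gamma\tau_1\nu}{1+\tau_1}-\frac{\gamma^2\tau_1}{(1+\tau_1)^2}\Big)-\gamma-\frac{\gamma^2\tau_1}{1+\tau_1}
\ge\frac{\mu-3\gamma}2>0,
\]
a contradiction.
\end{proof}

\section{Conclusion}

For multi-affine constraints with at least three blocks, scaling the multiplier can replace the surjectivity of $\mB$ in iADMMn when $T<\Gamma$, and cannot when $T>\Gamma$. Nonlinear coupling lowers the threshold exactly when the inertia exceeds $\alpha_*$. We have not settled the case of equality, nor the exact threshold for $s=1$. For $s=2$ and $\alpha>\alpha_*$, our results only place the threshold between $\Gamma$ and $\Ga$. It also remains open whether the factor $(1-\tau_1)^2$ can be improved when a constraint qualification holds and $\beta$ may depend on the problem.

\end{document}
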